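# THE EFFECTIVE BOUNDARY OF A STATE-CONSTRAINED MAYER PROBLEM AND UNIQUENESS OF CONTINUOUS VISCOSITY SOLUTIONS.

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the Mayer problem for a differential inclusion constrained to the closure of an arbitrary open set $\Omega$. The dynamics have closed graph, compact convex values and linear growth, and are locally Lipschitz in $\Omega$ only. We prove that the Value Function is, for every continuous final cost, the unique solution of the Hamilton-Jacobi-Bellman equation in $\Omega$ that is continuous up to the boundary, if and only if two conditions hold. The reachable sets must be nonempty and lower semicontinuous at boundary points, and no nonempty subset of the boundary may be attainable in small time near each of its own points. Under the first condition we also find the smallest closed set on which Dirichlet data are needed. For absorbing boundaries we describe all the solutions that are continuous up to the boundary. This extends a uniqueness theorem of Hermosilla, in which $\Omega$ is convex and its boundary cannot be reached.

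2020 *Mathematics Subject Classification.* 49L25, 35F21, 34A60, 93B03.

*Key words and phrases.* Mayer problem, state constraints, Value Function, absorbing boundary, small-time attainability.

## 1. INTRODUCTION.

Many control models make sense only while the state stays in a given region, as when it records a population or the content of a tank. The Value Function then solves a Hamilton-Jacobi-Bellman (HJB) equation in the interior $\Omega$ of the region. In general this equation has other solutions with the same final datum, and we ask when it has none.

Our starting point is a theorem of Hermosilla [13, Theorem 6.1]. There $\Omega$ is convex, and the dynamics become locally Lipschitz with linear growth under the change of coordinates given by a Legendre function. The conclusion is that the Value Function is the unique viscosity solution in $\Omega$, with no boundary condition. These hypotheses prevent trajectories from reaching the boundary, so the problem is in effect unconstrained.

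In this paper we replace them by a necessary and sufficient condition. The set $\Omega$ is any open set, and trajectories may reach its boundary, move along it and leave it. We introduce a subset $E$ of the boundary, the *effective boundary*, which depends only on $\Omega$ and the dynamics. Suppose that the Value Functions of all continuous costs are continuous, a property that we also characterize. Theorem 4.1 then says that Dirichlet data on a closed set $\Gamma$ single out the Value Function among continuous solutions exactly when $E\subseteq\Gamma$. In particular, no boundary condition is needed exactly when $E=\emptyset$.

This is much weaker than asking that the boundary be unreachable. In Remark 5.3, uniqueness holds on a half-plane although every state can be steered to the boundary, and the time needed tends to zero at all but countably many boundary points. When the boundary is reachable, our uniqueness class consists of functions continuous up to the boundary. The same example shows that this restriction cannot be dropped.

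Most characterizations of constrained Value Functions add conditions at boundary points to the equation. They rely on inward or outward pointing conditions [18, 12, 11], on higher order versions of these [8], on a stratification of the constraints [16, 15], or on convexity [14]. Closer to our question is the work of Crandall and Newcomb [9] and Souganidis [19]. In the spirit of Fichera's linear theory [10], they identify parts of the boundary where a continuous viscosity solution need not be prescribed. For second order equations, uniqueness without boundary data is obtained in [3, 5] under conditions that make the domain invariant, and in [20] for locally monotone solutions on a half-line. These works give sufficient conditions. We know of no earlier necessary and sufficient condition for general open sets and dynamics that may fail to be Lipschitz at the boundary.

We borrow several classical ideas. The link between small-time attainability and continuity of exit-time problems is explained in [2, Chapter IV]. The search for a smallest boundary through a maximum principle follows Bauer [4]. Our construction of additional solutions adapts the monotone Urysohn lemma of Nachbin [17]; the new point is to choose the level sets so that the resulting function solves the HJB equation.

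**1.1. Notation.** We write $\mathbb B(x,r)$ for open Euclidean balls, $\overline S$ and $\partial S$ for the closure and boundary of $S$, and $\mathcal C(S)$ for the continuous real-valued functions on $S$. We set $\inf\emptyset=+\infty$. The horizon $T>0$ is fixed.

## 2. PRELIMINARIES.

**2.1. Constrained trajectories.** Throughout the paper, $\Omega\subseteq\mathbb R^n$ is a nonempty open set and $F:\overline\Omega\rightrightarrows\mathbb R^n$ satisfies

$$(H_0)\quad\begin{cases}(i)& F\text{ has closed graph and nonempty compact convex values.}\\ (ii)& \exists c_F>0\text{ such that }|v|\le c_F(1+|x|)\text{ for all }x\in\overline\Omega,\ v\in F(x).\\ (iii)& F\text{ is locally Lipschitz on }\Omega.\end{cases}$$

An *arc* is an absolutely continuous $\gamma:[a,b]\to\overline\Omega$ with $\dot\gamma\in F(\gamma)$ almost everywhere. We use three standard facts, which come from Gronwall's lemma, the Convergence Theorem and Filippov's theorem; see [1, Theorems 1.4.1 and 2.4.1].

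- **(F1)** The arcs of duration at most $T$ that meet a given bounded set have a common Lipschitz constant.
- **(F2)** A uniform limit of arcs is an arc.
- **(F3)** An arc of positive duration starts at each point of $\Omega$. If $\gamma:[a,b]\to\Omega$ is an arc and $x_k\to\gamma(a)$, then for large $k$ there are arcs $\gamma_k:[a,b]\to\Omega$ with $\gamma_k(a)=x_k$ that converge uniformly to $\gamma$.

We call $\Omega$ *invariant* if no arc starting in $\Omega$ meets $\partial\Omega$. To treat two classes of solutions at once, we let
$$X=\overline\Omega,\qquad\text{or}\qquad X=\Omega\ \text{ provided that }\Omega\text{ is invariant},$$
and we put $Z=[0,T]\times X$. In both cases arcs starting in $X$ remain in $X$.

Let $R(s,x)$ be the set of endpoints of the arcs of duration $s$ starting at $x$. We order $Z$ by
$$(t,x)\preceq(t',x')\iff t\le t'\ \text{ and }\ x'\in R(t'-t,x).$$

**Lemma 2.1.** *If $z_k\preceq z_k'$ and $z_k\to z\in Z$, then a subsequence of $\{z_k'\}$ converges to some $z'\in Z$ with $z\preceq z'$.*

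*Proof.* Join $z_k$ to $z_k'$ by an arc on $[t_k,t_k']$ and extend it by constants to $[0,T]$. By (F1), along a subsequence these functions converge uniformly and $(t_k,t_k')\to(t,t')$. By (F2) the limit is an arc on every compact subinterval of $(t,t')$, hence on $[t,t']$. It starts in $X$, so it ends in $X$. $\square$

**2.2. Viscosity framework.** The Value Function of the Mayer problem with cost $f\in\mathcal C(X)$ is
$$V_f(t,x)=\inf\{f(y)\mid y\in R(T-t,x)\},\qquad (t,x)\in Z,$$
and the associated HJB equation is
$$(1)\qquad u_t+\min_{v\in F(x)}\langle v,\nabla_xu\rangle=0,\qquad (t,x)\in(0,T)\times\Omega.$$

**Definition 2.1.** *A function $u$, continuous on $(0,T)\times\Omega$, is a subsolution (resp. supersolution) of (1) if for every $\mathcal C^1$ function $\varphi$ we have*
$$\varphi_t+\min_{v\in F(x)}\langle v,\nabla_x\varphi\rangle\ge0\quad(\text{resp. }\le 0)$$
*at each local maximum (resp. minimum) of $u-\varphi$ in $(0,T)\times\Omega$. It is a solution if it is both.*

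No inequality is imposed on $\partial\Omega$. We use the equation only through the classical criteria for strong and weak monotonicity; see [7, Section 4.6] or [6, Chapter 12], applied to the dynamics $\{1\}\times F$.

**Lemma 2.2.** *Let $u$ be continuous on $(0,T)\times\Omega$.*

a. *It is a subsolution if and only if $s\mapsto u(s,\gamma(s))$ is nondecreasing for every arc $\gamma:[a,b]\to\Omega$ with $[a,b]\subseteq(0,T)$.*

b. *It is a supersolution if and only if for every $(t,x)\in(0,T)\times\Omega$ there are $\eta>0$ and an arc $\gamma:[t,t+\eta]\to\Omega$ with $\gamma(t)=x$ and $u(s,\gamma(s))\le u(t,x)$ for all $s\in[t,t+\eta]$.*

## 3. THE EFFECTIVE BOUNDARY.

**3.1. Basic definitions.** The minimum time needed to reach a set $S$, which need not be closed, is
$$\theta_S(x)=\inf\{s\ge0\mid R(s,x)\cap S\ne\emptyset\}.$$

**Definition 3.1.** *A set $S\subseteq X\cap\partial\Omega$ is self-attainable if*
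$$\lim_{X\ni x\to p}\theta_S(x)=0,\qquad\forall p\in S.$$
*The effective boundary $E$ is the union of all self-attainable sets.*

Since $\theta_E\le\theta_S$ for $S\subseteq E$, the set $E$ is itself self-attainable. By (F1), so is its intersection with any open set. It depends on neither $f$ nor $T$, and it is empty when $X=\Omega$.

**Remark 3.1.** Closed sets do not suffice in Definition 3.1. Let $C$ be the Cantor set, $\Omega=\mathbb R\setminus C$ and $F\equiv\{1\}$. The points of $C$ that are limits from the right of points of $C$ form a self-attainable set. However, a nonempty closed subset of $C$ violates the definition at its largest element.

The continuity of the Value Function will be governed by the following condition, which is void when $X=\Omega$:

$$(H_1)\quad\begin{cases}\text{For all }p\in X\cap\partial\Omega\text{ and }s\in[0,T],\ R(s,p)\neq\emptyset\text{ and}\\ \displaystyle\lim_{X\ni x\to p}\operatorname{dist}(y,R(s,x))=0,\quad\forall y\in R(s,p).\end{cases}$$

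**Lemma 3.1.** *Under $(H_1)$, the set $R(s,x)$ is nonempty for every $(s,x)\in Z$, and if $(s_k,x_k)\to(s,x)$ in $Z$, then*
$$\operatorname{dist}(y,R(s_k,x_k))\to0,\qquad\forall y\in R(s,x).$$
*Moreover, $(H_1)$ holds if exactly one arc on $[0,T]$ starts at each point of $X\cap\partial\Omega$.*

*Proof.* By Lemma 2.1 there is a point $z'\succeq(0,x)$ with largest time. If that time were less than $T$, we could prolong the arc, by (F3) in $\Omega$ and by hypothesis on $\partial\Omega$. Hence all the sets $R(s,x)$ are nonempty, and every shorter arc in $X$ can be prolonged to duration $T$.

Truncating or prolonging arcs and using (F1), we may suppose that $s_k=s$. We may also suppose that $x\in\Omega$. Let $\gamma:[0,s]\to X$ join $x$ to $y$. If $\gamma$ stays in $\Omega$, we apply (F3). Otherwise, let $\tau$ be its first time on $\partial\Omega$. Applying (F3) on $[0,\tau-\varepsilon]$ and prolonging the resulting arcs gives
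$$\limsup_k\operatorname{dist}(\gamma(\tau),R(\tau,x_k))\le2M\varepsilon,$$
with $M$ from (F1). Thus there are $y_k\in R(\tau,x_k)$ tending to $\gamma(\tau)$. By $(H_1)$ at $\gamma(\tau)$ we get $\operatorname{dist}(y,R(s-\tau,y_k))\to0$, as required.

Under the hypothesis of the last assertion, the first paragraph still applies. Hence $R(s,p)$ is a singleton, and Lemma 2.1 gives $(H_1)$. $\square$

**3.2. Properties.** We first show that boundary values matter only on $E$. This does not require $(H_1)$.

**Proposition 3.1** (Comparison). *Let $u_1,u_2\in\mathcal C(Z)$ be a subsolution and a supersolution of (1), respectively. If $u_1\le u_2$ on $\{T\}\times X$ and on $(0,T)\times E$, then $u_1\le u_2$ on $Z$.*

*Proof.* Put $w=u_1-u_2$ and
$$D(z)=\{z'\in Z\mid z\preceq z',\ w(z)\le w(z')\}.$$
This set contains $z$ and is compact by Lemma 2.1. Also, $z'\in D(z)$ implies $D(z')\subseteq D(z)$. Call $z$ *final* if $D(z)=\{z\}$. Every $D(z)$ contains a final point, namely any of its points with largest time.

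No point of $(0,T)\times\Omega$ is final. Indeed, along the arc given by Lemma 2.2.b for $u_2$, the function $u_1$ is nondecreasing, so $w$ never falls below its initial value. Therefore
$$S=\{p\in X\mid (t,p)\text{ is final for some }t\in(0,T)\}\subseteq\partial\Omega.$$

We claim that $S$ is self-attainable. Let $z=(t,p)$ be final with $0<t<T$, and let $x_k\to p$ in $X$. Choose final points $(t_k,p_k)\in D(t,x_k)$. By Lemma 2.1 and the continuity of $w$, every subsequence of these points has a cluster point in $D(z)=\{z\}$. Hence $t_k\to t$. For large $k$ we have $0<t_k<T$, so $p_k\in S$ and $\theta_S(x_k)\le t_k-t\to0$. This proves the claim, and so $S\subseteq E$.

Now let $z\in(0,T]\times X$ and take a final point $z'\in D(z)$. It lies in $\{T\}\times X$ or in $(0,T)\times E$, whence $w(z)\le w(z')\le0$. Continuity gives the inequality at time $0$. $\square$

Conversely, under $(H_1)$ each point of $E$ generates a solution that the final datum does not detect. For a closed self-attainable set one could try to build it from the minimum time function. Remark 3.1 shows that no such set need exist, so we construct the sublevel sets one at a time.

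**Proposition 3.2** (Localized solutions). *Assume $(H_1)$, and let $p\in E$ and $\rho>0$. There is a solution $\psi\in\mathcal C(Z)$ of (1) with $0\le\psi\le1$, $\psi(0,p)=0$, and $\psi=1$ outside $[0,T)\times\mathbb B(p,\rho)$.*

*Proof.* Since $E\ne\emptyset$, we have $X=\overline\Omega$. Let $M>0$ be given by (F1) for $\mathbb B(p,\rho)$, and choose $\delta\in(0,T)$ with $M\delta<\rho/2$. The set $S=E\cap\mathbb B(p,\rho/2)$ is self-attainable. Put $G_1=[0,\delta)\times S$, and let $\mathcal G$ be the family of relatively open subsets of $G_1$. For $Q\subseteq Z$, define
$$J(Q)=\{z\in Z\mid z\preceq a\text{ for some }a\in Q\}.$$
Then $Q\subseteq J(Q)=J(J(Q))$, and $J(Q)$ is closed when $Q$ is compact, by Lemma 2.1. The choice of $\delta$ gives
$$(2)\qquad J(G_1)\subseteq[0,\delta)\times\mathbb B(p,\rho).$$

*Step 1: $J(G)$ is open in $Z$ for every $G\in\mathcal G$.* Let $(t,x)\preceq(t',q)\in G$, and let $(t_k,x_k)\to(t,x)$ in $Z$. Lemma 3.1 provides $y_k\in R(t'-t,x_k)$ with $y_k\to q$. Since $q\in S$, for large $k$ there are $q_k\in R(s_k,y_k)\cap S$ with $s_k\to0$, and $q_k\to q$ by (F1). The points
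$$a_k=(t_k+t'-t+s_k,\ q_k)$$
tend to $(t',q)$. For large $k$ they lie in $G_1$, hence in $G$, and $(t_k,x_k)\preceq a_k$.

*Step 2: interpolation.* For $G,G'\in\mathcal G$, write $G\ll G'$ if $\overline G\subseteq J(G')$, the closure being taken in $\mathbb R^{1+n}$. This relation is transitive. We claim that if $G\ll G''$, then $G\ll G'\ll G''$ for some $G'\in\mathcal G$.

For each $z\in\overline G$, choose $a\in G''$ with $z\preceq a$. By Step 1 there is an open ball $B_z$ centered at $a$ with $\overline{B_z}\cap Z\subseteq J(G'')$. Again by Step 1, $J(B_z\cap G_1)$ is a neighborhood of $z$ in $Z$. Finitely many of these neighborhoods cover the compact set $\overline G$. The union $G'$ of the corresponding sets $B_z\cap G_1$ proves the claim.

*Step 3: definition of $\psi$.* The open set $J(G_1)$ contains $(0,p)$. Intersecting $G_1$ with a small ball, we obtain $G_0\in\mathcal G$ with $(0,p)\in G_0$ and $G_0\ll G_1$. Repeated use of Step 2 gives sets $G_\lambda\in\mathcal G$, indexed by the dyadic $\lambda\in[0,1]$, with $G_\lambda\ll G_\mu$ for $\lambda<\mu$. The sets $O_\lambda=J(G_\lambda)$ are open in $Z$ and satisfy
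$$\overline{O_\lambda}\subseteq J(\overline{G_\lambda})\subseteq O_\mu,\qquad\lambda<\mu.$$
Define
$$\psi(z)=\inf\big(\{\lambda\mid z\in O_\lambda\}\cup\{1\}\big).$$
For $0<c<1$, the sets
$$\{\psi<c\}=\bigcup_{\lambda<c}O_\lambda,\qquad\{\psi>c\}=\bigcup_{\lambda>c}\big(Z\setminus\overline{O_\lambda}\big)$$
are open, so $\psi$ is continuous. Clearly $\psi(0,p)=0$, and (2) shows that $\psi=1$ where required.

*Step 4: the equation.* If $z\preceq z'$ and $z'\in O_\lambda$, then $z\in O_\lambda$. Thus $\psi$ is nondecreasing along arcs and is a subsolution.

Let $z=(t,x)\in(0,T)\times\Omega$. If $\psi(z)=1$, any short arc satisfies the condition of Lemma 2.2.b. Otherwise, take dyadic numbers $\lambda_k$ decreasing strictly to $\psi(z)$. Since $z\in O_{\lambda_k}$, an arc $\gamma_k$ joins $z$ to $G_{\lambda_k}$. Its whole graph lies in $O_{\lambda_k}$, so $\psi\le\lambda_k$ along it.

These arcs are $M$-Lipschitz and end on $\partial\Omega$. Hence they are all defined on $[t,t+\eta]$, where $\eta=\operatorname{dist}(x,\partial\Omega)/(2M)$. A subsequence converges there to an arc $\gamma$ in $\Omega$, and $\psi(s,\gamma(s))\le\psi(z)$ by continuity. So $\psi$ is a supersolution. $\square$

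For convex constraints and dynamics that are Lipschitz up to the boundary, $E$ is what Fichera's theory suggests.

**Proposition 3.3.** *Let $\Omega$ be convex, $X=\overline\Omega$, and $F$ locally Lipschitz on $\overline\Omega$. Let $N$ be the set of $p\in\partial\Omega$ such that $\langle v,\nu\rangle>0$ for some $v\in F(p)$ and some outer normal $\nu$ at $p$. Then $N\subseteq E\subseteq\overline N$.*

*Proof.* Let $p,v,\nu$ be as in the statement, and let $b(x)$ be the projection of $v$ on $F(x)$. The field $b$ is continuous. Let $S$ be the set of points of $\overline\Omega$ from which $\dot x=b(x)$ has no solution of positive duration in $\overline\Omega$. Then $p\in S$, and $S\subseteq\partial\Omega$ by Peano's theorem.

If $x_k\to q\in S$, compactness gives solutions in $\overline\Omega$ from $x_k$ of largest duration $s_k\in[0,T]$. We have $s_k\to0$, since otherwise a limit of these solutions would contradict $q\in S$. By maximality, their endpoints lie in $S$ for large $k$. So $S$ is self-attainable and $p\in E$.

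Now let $p\in\partial\Omega\setminus\overline N$ and $d=\operatorname{dist}(\cdot,\partial\Omega)$. If $x\in\Omega$ is near $p$ and $q$ is a nearest boundary point, then $q\notin N$, and $\nu_q=(q-x)/d(x)$ is an outer normal at $q$. Thus $\langle v,\nu_q\rangle\le Ld(x)$ for $v\in F(x)$, where $L$ is a local Lipschitz constant of $F$. The directional derivative of $d$ therefore satisfies
$$d'(x;v)=-\max_q\langle v,\nu_q\rangle\ge-Ld(x).$$
By Gronwall's lemma, an arc starting in $\Omega$ cannot reach $\partial\Omega$ while it remains near $p$. By (F1), $p\notin E$. $\square$

## 4. APPLICATION TO THE MAYER PROBLEM.

We begin with the continuity of the Value Function.

**Proposition 4.1.** *We have $V_f\in\mathcal C(Z)$ for every $f\in\mathcal C(X)$ if and only if $(H_1)$ holds. In that case $V_f$ solves (1) and $V_f(T,\cdot)=f$.*

*Proof.* Under $(H_1)$ the reachable sets are nonempty and compact, so optimal arcs exist. Lemma 2.1 gives lower semicontinuity of $V_f$, and Lemma 3.1 gives upper semicontinuity. By concatenation, $V_f$ is nondecreasing along all arcs and constant along optimal ones. Hence it is a solution by Lemma 2.2.

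Conversely, finiteness of $V_0$ means that the reachable sets are nonempty. Given $y\in R(s,p)$, take $f=\min\{1,|\cdot-y|\}$. Then
$$V_f(T-s,x)=\min\{1,\operatorname{dist}(y,R(s,x))\}$$
is continuous in $x$ and vanishes at $p$. This gives $(H_1)$. $\square$

We can now state the main result.

**Theorem 4.1.** *Let $\Omega$ be a nonempty open set, assume $(H_0)$, and let $X$ be as in Section 2.1. The following are equivalent.*

(i) *For every $f\in\mathcal C(X)$, the Value Function $V_f$ belongs to $\mathcal C(Z)$ and is the only solution $u\in\mathcal C(Z)$ of (1) with $u(T,\cdot)=f$.*

(ii) *$(H_1)$ holds and $E=\emptyset$.*

*More precisely, assume $(H_1)$, and fix $f\in\mathcal C(X)$ and a closed, possibly empty, set $\Gamma\subseteq X\cap\partial\Omega$. Then $V_f$ is the only solution $u\in\mathcal C(Z)$ of (1) such that*
$$(3)\qquad u(T,\cdot)=f,\qquad u=V_f\ \text{ on }[0,T]\times\Gamma,$$
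*if and only if $E\subseteq\Gamma$. Otherwise there is a continuum of such solutions, all equal to $V_f$ outside a compact set.*

*Proof.* Assume $(H_1)$. By Proposition 4.1, $V_f$ solves (1) and (3). If $E\subseteq\Gamma$, Proposition 3.1 shows that it is the only solution.

Suppose that $p\in E\setminus\Gamma$. Choose $\rho>0$ with $\mathbb B(p,\rho)\cap\Gamma=\emptyset$, and take $\psi$ from Proposition 3.2. For $m<V_f(0,p)$, put
$$u_m=\min\Big\{V_f,\ m+\frac{\psi}{1-\psi}\Big\},$$
where the second entry is $+\infty$ when $\psi=1$. That entry is continuous with values in $\mathbb R\cup\{+\infty\}$, so $u_m\in\mathcal C(Z)$. Also, $u_m=V_f$ outside $[0,T)\times\mathbb B(p,\rho)$, which gives (3).

Both entries are nondecreasing along arcs in $\Omega$, so $u_m$ is a subsolution. At a point $z\in(0,T)\times\Omega$, apply Lemma 2.2.b to $V_f$ or to $\psi$, according to which entry attains the minimum. Along the resulting arc $u_m\le u_m(z)$, so $u_m$ is a supersolution. These solutions are distinct because $u_m(0,p)=m$.

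The equivalence of (i) and (ii) follows from the case $\Gamma=\emptyset$ and Proposition 4.1. $\square$

**Remark 4.1.** Under $(H_1)$, uniqueness for one continuous cost implies uniqueness for all of them. If moreover $X=\overline\Omega$ and $V_f$ is uniformly continuous, so are the functions $u_m$. The criterion is then also exact among uniformly continuous solutions.

**Remark 4.2.** Let $\Omega=\mathbb R\times(0,+\infty)$, $F(x)=\{-x/\sqrt{|x|}\}$ and $F(0)=\{0\}$. Arcs are determined by their initial points, so $(H_1)$ holds. They move radially and reach the origin in time $2\sqrt{|x|}$, whence $E=\{0\}$. Dirichlet data are needed at exactly one boundary point.

## 5. APPLICATION TO ABSORBING BOUNDARIES.

**5.1. Unreachable boundaries and Legendre functions.** We first recover the setting of [13], where no continuity at $\partial\Omega$ is asked of solutions. The sufficiency part below is a localized form of the classical unconstrained theory.

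**Corollary 5.1.** *Assume $(H_0)$. Equation (1) has a solution $u\in\mathcal C([0,T]\times\Omega)$ with $u(T,\cdot)=f$ for every $f\in\mathcal C(\Omega)$ if and only if $\Omega$ is invariant. In that case the solution is unique and equals $V_f$.*

*Proof.* If $\Omega$ is invariant, apply Theorem 4.1 with $X=\Omega$. Otherwise there is an arc on some $[0,\tau]$, $0<\tau<T$, with $\gamma([0,\tau))\subseteq\Omega$ and $\gamma(\tau)\in\partial\Omega$. Take $f=\log\operatorname{dist}(\cdot,\partial\Omega)$. By Lemma 2.2.a, a solution would satisfy
$$u(T-s,\gamma(0))\le f(\gamma(s))\to-\infty\qquad\text{as }s\uparrow\tau,$$
contradicting its continuity. $\square$

**Remark 5.1.** In [13, Theorem 6.1], $F$ satisfies (i) and (ii) of $(H_0)$. There is also a Legendre function $g\in\mathcal C^3(\Omega)$, with positive-definite Hessian and $|\nabla g|\to+\infty$ at $\partial\Omega$, such that $\nabla^2g\,F$ is locally Lipschitz and
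$$(4)\qquad |\nabla^2g(x)|\,|v|\le c\,(1+|\nabla g(x)|),\qquad x\in\Omega,\ v\in F(x).$$
Hence $F$ is locally Lipschitz on $\Omega$. By (4) and Gronwall's lemma, $\nabla g$ stays bounded along arcs in $\Omega$ over bounded time intervals, both forward and backward. So no arc passes from $\Omega$ to $\partial\Omega$ or from $\partial\Omega$ to $\Omega$. Corollary 5.1 therefore contains the characterization in [13], and extends it to every continuous cost.

The uniform continuity of $V_f$, also asserted there, needs a further hypothesis. For $\Omega=\mathbb R^2$, $g=\frac12|x|^2$, $F(x)=\{(0,\sin(x_1^2))\}$ and $f(x)=x_2$, we get $V_f=x_2+(T-t)\sin(x_1^2)$, which is not uniformly continuous. It does hold for $f\in\mathcal C(\overline\Omega)$ when $\Omega$ is bounded and $F=\{0\}$ on $\partial\Omega$, by Theorem 5.1 below.

**5.2. Absorption in finite time.** From now on $X=\overline\Omega$. We call the boundary *absorbing* if the arcs starting at each $p\in\partial\Omega$ are exactly the constant ones. This does not restrict how fast the boundary can be approached.

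For $x\in\Omega$, let $\theta(x)=\theta_{\partial\Omega}(x)$, and let $\Theta(x)$ be the supremum of the durations of the arcs from $x$ that stay in $\Omega$. The *attainable* and the *unavoidable* boundary points are, respectively,
$$A=\Big\{p\in\partial\Omega\ \Big|\ \lim_{\Omega\ni x\to p}\theta(x)=0\Big\},\qquad U=\Big\{p\in\partial\Omega\ \Big|\ \lim_{\Omega\ni x\to p}\Theta(x)=0\Big\}.$$
Since $\theta\le\Theta$, we have $U\subseteq A$. These two sets determine all the continuous solutions.

**Theorem 5.1.** *Assume $(H_0)$ and that the boundary is absorbing. Let $f\in\mathcal C(\overline\Omega)$.*

a. *The set $E$ is the interior of $A$ relative to $\partial\Omega$. The Value Function is a solution of (1) in $\mathcal C(Z)$ with final datum $f$, and it is the only one if and only if this interior is empty.*

b. *Restriction to $[0,T]\times\partial\Omega$ is a bijection from the solutions in $\mathcal C(Z)$ with final datum $f$ onto the functions $h\in\mathcal C([0,T]\times\partial\Omega)$ such that $h(T,\cdot)=f$ on $\partial\Omega$ and*
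$$(5)\qquad h(\cdot,p)\text{ is nondecreasing if }p\notin U,\qquad h(\cdot,p)\text{ is constant if }p\notin A.$$

*Proof.* a. Lemma 3.1 gives $(H_1)$, and clearly $E\subseteq A$. If $p\in E$, every boundary point near $p$ can be steered to $E$. Since it cannot move, it belongs to $E$. So $E$ is relatively open.

Conversely, let $S$ be the relative interior of $A$, and let $p\in S$. Boundary points near $p$ lie in $S$. Interior points near $p$ can reach $\partial\Omega$ in a short time, and by (F1) they then arrive in $S$. Thus $S$ is self-attainable and $E=S$. The rest follows from Theorem 4.1.

b. Injectivity follows from Proposition 3.1. We will use the following consequence of Lemma 2.1:
$$(6)\qquad\text{if }z_k\preceq z_k'\text{ and }z_k\to(t,p)\text{ with }p\in\partial\Omega,\text{ every cluster point of }\{z_k'\}\text{ is }(s,p)\text{ for some }s\ge t.$$

*Necessity of (5).* Let $u$ be a solution with boundary values $h$. If $p\notin U$, there are $c>0$ and arcs $\gamma_k:[0,c]\to\Omega$ with $\gamma_k(0)\to p$. For $0<t<t'<T$ with $t'-t\le c$, Lemma 2.2.a gives
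$$u(t,\gamma_k(0))\le u(t',\gamma_k(t'-t)).$$
By (6), $h(t,p)\le h(t',p)$. So $h(\cdot,p)$ is nondecreasing.

If $p\notin A$, there are $c>0$ and $x_k\to p$ in $\Omega$ with $\theta(x_k)>c$. Take $t,t'$ as before. Among the points $z\succeq(t,x_k)$ with time at most $t'$ and $u(z)\le u(t,x_k)$, choose one with largest time. It lies in $(0,T)\times\Omega$, so its time is $t'$ by Lemma 2.2.b. By (6), $h(t',p)\le h(t,p)$. As $p\notin U$, the function $h(\cdot,p)$ is constant.

*Sufficiency of (5).* Extend $h$ by $f$ to the set $P=([0,T]\times\partial\Omega)\cup(\{T\}\times\overline\Omega)$. For an arc $\gamma$ on $[t,T]$, let $e(\gamma)$ be the first point of its graph in $P$. Define
$$u(t,x)=\inf\{h(e(\gamma))\mid\gamma\text{ is an arc on }[t,T],\ \gamma(t)=x\}.$$
This function is locally bounded and equals $h$ on $P$. For $s$ between $t$ and the time of $e(\gamma)$, concatenation gives
$$(7)\qquad u(t,\gamma(t))\le u(s,\gamma(s))\le h(e(\gamma)).$$

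We first check continuity at $z\in P$. At time $T$ it follows from (F1). Let $z_k\to z=(t,p)$ with $p\in\partial\Omega$. For any arcs $\gamma_k$ starting from $z_k$, the cluster points of $e(\gamma_k)$ have the form $(s,p)$ with $s\ge t$, and $s=t$ if $p\in U$. By (5), $\liminf u(z_k)\ge h(z)$. If $p\in A$, the arcs can be chosen so that $s=t$. If $p\notin A$, then $h(s,p)=h(z)$ for every $s$. In both cases $\limsup u(z_k)\le h(z)$.

Now let $z=(t,x)\notin P$, and write $u^*$ and $u_*$ for the upper and lower semicontinuous envelopes of $u$. Take an arc $\gamma$ from $z$, and let $\tau$ be the time of $e(\gamma)$. By (F3) and (7),
$$u^*(z)\le u^*(s,\gamma(s)),\qquad t<s<\tau.$$
Letting $s\uparrow\tau$ and using continuity at points of $P$, we get $u^*(z)\le h(e(\gamma))$. Hence $u^*(z)\le u(z)$.

Next, choose $z_k\to z$ and arcs $\gamma_k$ from $z_k$ with $h(e(\gamma_k))\to u_*(z)$. As in Lemma 2.1, we may assume that they converge to an arc $\gamma$ from $z$. Let $\tau$ be the time of $e(\gamma)$. For $t<s<\tau$ and large $k$, the graph of $\gamma_k$ has not met $P$ by time $s$. So (7) yields
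$$(8)\qquad u_*(s,\gamma(s))\le u_*(z),\qquad t<s<\tau.$$
Letting $s\uparrow\tau$, we get $u(z)\le h(e(\gamma))\le u_*(z)$. Thus $u$ is continuous. By (7), (8) and Lemma 2.2, it is a solution. $\square$

**Remark 5.2.** Uniqueness needs a bound on the speed only along a sparse family of balls. Suppose that $x_k\to p\in\partial\Omega$, and that the velocities on $\mathbb B(x_k,r_k)\subseteq\Omega$ are bounded by $C_pr_k$. Then $\theta(x_k)\ge1/C_p$, so $p\notin A$. For an absorbing boundary, it suffices that this happen at a dense set of points $p$. In contrast, (4) is imposed throughout $\Omega$.

**Remark 5.3.** Let $\Omega=\mathbb R\times(0,+\infty)$ and let $\{q_j\}_{j\ge1}$ enumerate $\mathbb Q$. Put $F(x)=\{0\}\times[-\sigma(x),0]$, where $\sigma=0$ on $\partial\Omega$ and
$$\frac1{\sigma(x)}=\frac1{\sqrt{x_2}}+\sum_{j\ge1}2^{-j}\frac{|x_1-q_j|}{(x_2+|x_1-q_j|)^2},\qquad x\in\Omega.$$
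The fractions in the sum are bounded and Lipschitz on each set $\{x_2\ge\varepsilon\}$, uniformly in $j$, and $0\le\sigma\le\sqrt{x_2}$. So $(H_0)$ holds and the boundary is absorbing. Integration in $x_2$ gives
$$\theta(x)=2\sqrt{x_2}+\sum_{j:\,q_j\ne x_1}2^{-j}\frac{x_2}{x_2+|x_1-q_j|}\le2\sqrt{x_2}+1.$$
Thus every state can be steered to the boundary.

By dominated convergence, $(a,0)\in A$ for every irrational $a$. On the other hand, $\theta(q_j+\varepsilon,\varepsilon)\ge2^{-j-1}$ for all $\varepsilon>0$, so $(q_j,0)\notin A$. Hence $A$ has countable complement in $\partial\Omega$ but empty interior. By Theorem 5.1, $V_f$ is the unique solution in $\mathcal C([0,T]\times\overline\Omega)$ for every $f\in\mathcal C(\overline\Omega)$. Since the boundary is reached, (4) fails for every Legendre function.

Finally, let $\Phi$ be given by the formula for $\theta$ with the sum taken over all $j$. It is positive and continuous on $\Omega$, has infimum $0$, and satisfies $\sigma\,\partial_{x_2}\Phi=1$. By Lemma 2.2, $\min\{0,\Phi(x)-(T-t)\}$ is a nonzero bounded solution in $\mathcal C([0,T]\times\Omega)$ with final datum $0$. So continuity up to the boundary cannot be removed from Theorem 5.1.
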